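\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear Agents on Lifts of Digraphs:\\ Exact Size-Independent Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ring with a periodic pattern of arcs is a lift, or finite cover, of a small motif. We consider all lifts of an arbitrary finite motif with linear time-invariant agents and couplings. Their eigenvalues lie in a compact semialgebraic set whose complement is described by a local linear matrix inequality. We prove that every boundary point of this set is within $O(N^{-c})$ of an eigenvalue of a lift of order at most $N$, where $c>0$ depends on the motif and the dynamics. No symmetry or normality is assumed. Hence the local test is necessary and sufficient for a stability margin common to all lifts. For second-order agents on a strongly connected motif we obtain the exact damping threshold: above it every connected lift reaches consensus, and below it some connected lift diverges.
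\end{abstract}

\section{Introduction}
A large network is usually specified by a local rule that says which kinds of agents are linked, and with which gains. The number of agents and the global wiring are not known when the gains are chosen. A protocol that works for a small group may fail for a large one \cite{Tegling}, so one needs conditions that depend on the local rule only.

Parsegov and Chebotarev \cite{PC} found such a condition for damped second-order agents on a two-directional ring that has lost every second reverse arc. For rings of all sizes the Laplacian eigenvalues lie on the same Cassini ovals, and any damping $\gamma>\sqrt{6/7}$ gives consensus. They observed numerically that this condition is nearly necessary, and proposed to study other regular topologies. Algebraic curves for other periodic rings were found in \cite{PCSI}. Periodic rings and lattices are tractable because the Fourier transform splits them into blocks of a fixed size \cite{Bamieh}. For general digraphs there are enclosures, such as the size-independent ellipse of \cite{KOI}, which becomes the Gershgorin disc once a cycle contains a one-way arc.

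Here a regular topology is any network that looks locally like a given finite motif, that is, any lift of the motif. Lifts include periodic rings and lattices, hierarchical structures, and expanders. In general they have no Fourier decomposition. Sufficient conditions for their stability come from local dissipation inequalities whose terms cancel along the links \cite{Langbort}; see also \cite{Recht,Lestas}. Converse results such as \cite{Khong,Jokic} assume stability against a class of uncertain operators, or a structured Lyapunov function. We ask whether the failure of the local test produces an actual finite network, with exactly the given agents and gains, that has an unstable eigenvalue.

For Hermitian couplings, the spectra of lifts are governed by a theorem of Lubotzky and Shalom \cite{LS}: representations of a free group with finite image weakly approximate all its unitary representations. For directed couplings this theorem gives only approximate eigenvectors. These need not indicate any nearby eigenvalue of a large non-normal matrix \cite{TE}.

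We show that the eigenvalues are nevertheless there. Every boundary point of the set on which the local test fails is approached by eigenvalues of lifts, at a polynomial rate (Theorem~\ref{th:main}). This gives exact size-independent conditions for stability with a common margin (Theorem~\ref{th:stab}) and, on strongly connected motifs, for second-order consensus (Theorem~\ref{th:cons}). The main step bounds the derivative of a trace, in an arbitrary unitary direction, by the eigenvalues of lifts alone. It applies the polynomial method of Chen, Garza-Vargas, Tropp, and van Handel \cite{CGTV} to a random lift in which two arcs have been switched.

Section~II lists the notation. Section~III states the problem and collects tools that are essentially known. Section~IV contains the new results, and Section~V works out two examples.

\section{Notations}
\begin{itemize}
\item $j=\sqrt{-1}$, and $1:N$ stands for $\{1,\ldots,N\}$;
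\item $\otimes$ is the Kronecker product, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm;
\item $(M)_r=M(M-1)\cdots(M-r+1)$;
\item $C$ and $c$ are positive constants that depend only on the motif and its coefficient matrices, and may change from line to line.
\end{itemize}

\section{Preliminaries and Problem Statement}

\subsection{Motifs and Lifts}
A \emph{motif} is a finite multigraph with vertex set $\mathcal V$ and at least one link. Loops are allowed. Each link consists of two distinct opposite arcs $e$ and $\bar e$, and the arc $e$ leads from $e^-$ to $e^+$. Let $\E$ be the set of arcs, and let $\E_0$ contain one arc of each link.

\begin{definition}
A lift of order $N$ is given by permutations $\sigma_e$ of $1:N$ with $\sigma_{\bar e}=\sigma_e^{-1}$. Its vertices are the pairs $(v,x)$ with $v\in\mathcal V$, $x\in1:N$, and its arcs lead from $(e^-,x)$ to $(e^+,\sigma_ex)$.
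\end{definition}

An agent of type $v$ has a state in $\mathbb C^{k_v}$ and obeys
\begin{equation}\label{eq:net}
\dot\xi_{v,x}=A_v\xi_{v,x}+\sum_{e:\,e^-=v}A_e\,\xi_{e^+,\sigma_ex}.
\end{equation}
The constant matrices $A_v$ and $A_e$ are arbitrary; a one-way link has $A_{\bar e}=0$. Put $k=\sum_vk_v$ and $A_0=\operatorname{diag}(A_v)$. Regarding $A_e$ also as a $k\times k$ matrix supported on the block $(e^-,e^+)$, we write the matrix of \eqref{eq:net} as
\begin{equation}\label{eq:A}
A(P)=A_0\otimes I+\sum_{e\in\E}A_e\otimes P_e,
\end{equation}
where the permutation matrix $P_e$ has ones at the positions $(x,\sigma_ex)$. Let $\Sigma_N$ be the set of eigenvalues of $A(P)$ over all lifts of order at most $N$. Our problem is to locate these sets as $N\to\infty$.

\subsection{Consensus Region}
Give the arcs weights $w_e\ge0$ with $w_e+w_{\bar e}>0$. For $k_v=1$, $A_v=\sum_{e^-=v}w_e$, and $A_e=-w_e$, the matrix \eqref{eq:A} is the Laplacian $\mathcal L(P)$ of the lift. Strong connectivity refers to the arcs of positive weight. The agents of \cite{PC} obey
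\begin{equation}\label{eq:second}
\ddot\xi+\gamma\dot\xi=-\mathcal L(P)\xi,\qquad\gamma>0.
\end{equation}
They reach \emph{consensus} if all differences of positions and of velocities tend to zero for every initial state.

\begin{lemma}[see \cite{PT,PC}]\label{lem:region}
On a strongly connected digraph, \eqref{eq:second} reaches consensus if and only if $(\im\lambda)^2<\gamma^2\re\lambda$ for all nonzero Laplacian eigenvalues $\lambda$. An eigenvalue in
\[
D_\gamma=\{\lambda:(\im\lambda)^2>\gamma^2\re\lambda\}
\]
produces exponentially growing disagreement.
\end{lemma}

\subsection{Unitary Tuples and the Local Test}
Let $\U_N$ be the set of tuples $U=(U_e)$ of unitary $N\times N$ matrices with $U_{\bar e}=U_e^{-1}$. Formula \eqref{eq:A} defines $A(U)$. Put
\[
n=\max_v\Big(k_v+\sum_{e^-=v}k_{e^+}\Big),\qquad
\Sigma=\bigcup_{U\in\U_n}\operatorname{spec}A(U).
\]
The set $\Sigma$ is compact. It is semialgebraic, being a projection of a real algebraic set. The next lemma uses a Gram matrix argument familiar from \cite{HMP,FNT}. The forms $Q_e$ in it are a frequency-wise version of the neutral supply rates of \cite{Langbort}.

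\begin{lemma}\label{lem:test}
\emph{(a)} For every $N$ and $U\in\U_N$, the spectrum of $A(U)$ lies in $\Sigma$. If $0<\dist(\lambda,\Sigma)\le1$, then
\begin{equation}\label{eq:res}
\|(A(U)-\lambda I)^{-1}\|\le C\dist(\lambda,\Sigma)^{-kn}.
\end{equation}

\emph{(b)} We have $\lambda\notin\Sigma$ if and only if there are Hermitian quadratic forms $Q_e$ on $\mathbb C^{k_{e^-}}\oplus\mathbb C^{k_{e^+}}$ with $Q_{\bar e}(\zeta,\xi)=-Q_e(\xi,\zeta)$ such that
\begin{equation}\label{eq:lmi}
\Big\|(A_v-\lambda I)\xi+\sum_{e^-=v}A_e\zeta_e\Big\|^2+\sum_{e^-=v}Q_e(\xi,\zeta_e)>0
\end{equation}
for every $v$ and every nonzero $(\xi,(\zeta_e)_{e^-=v})$.
\end{lemma}

For a given $\lambda$, \eqref{eq:lmi} is a linear matrix inequality (LMI) in the $Q_e$, with one block per vertex of the motif.

\begin{proof}
Consider families of positive semidefinite matrices $X_v$, where the blocks of $X_v$ are indexed by $v$ itself (size $k_v$) and by the arcs $e$ with $e^-=v$ (size $k_{e^+}$). Let $X[e]$ be the principal submatrix of $X_{e^-}$ on the ordered blocks $(e^-,e)$. Let $X'[e]$ be that of $X_{e^+}$ on $(\bar e,e^+)$. Call the family \emph{matched} if $X[e]=X'[e]$ for all $e\in\E_0$.

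Take $U\in\U_N$ and a vector $\xi\in\mathbb C^{kN}$, written as $k_v\times N$ matrices $\Xi_v$. Stack $\Xi_v$ and the matrices $\Xi_{e^+}U_e^\top$, $e^-=v$, into a matrix $H_v$. The family $X_v=H_vH_v^*$ is matched. It determines $\|\xi\|$ and
\[
\|(A(U)-\lambda I)\xi\|^2=r(X):=\sum_v\tr(K_vX_vK_v^*),
\]
where $K_v$ is the block row $[A_v-\lambda I,\ (A_e)_{e^-=v}]$.

Conversely, every matched family arises in this way with $N=n$. Indeed, factor $X_v=H_vH_v^*$ with $n$ columns, and call the blocks of $H_v$ $\Xi_v$ and $\Theta_e$. By matching, for each $e\in\E_0$ the stacked matrices $[\Xi_{e^-};\Theta_e]$ and $[\Theta_{\bar e};\Xi_{e^+}]$ have the same Gram matrix of rows. So the first is the second times a unitary matrix, which we take as $U_e^\top$.

Thus the least singular value of $A(U)-\lambda I$ is at least that of $A(U')-\lambda I$ for some $U'\in\U_n$. The latter matrix has order $kn$, and its determinant has modulus at least $\dist(\lambda,\Sigma)^{kn}$. Its norm is at most $C$ when $\dist(\lambda,\Sigma)\le1$. This proves (a).

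It also follows that $\lambda\in\Sigma$ exactly when the origin belongs to the compact convex set of all
\[
\big(r(X),\ (X[e]-X'[e])_{e\in\E_0}\big),\quad X_v\succeq0,\ \ \textstyle\sum_v\tr X_v=1.
\]
By separation, $\lambda\notin\Sigma$ exactly when some functional $\theta r(X)+\sum_{e\in\E_0}\tr Q_e(X[e]-X'[e])$, with real $\theta$ and Hermitian $Q_e$, is positive on this set. Since $r\ge0$, we may increase $\theta$ and rescale so that $\theta=1$. It suffices to check positivity on families with one nonzero matrix, of rank one. This is \eqref{eq:lmi}.
\end{proof}

\begin{corollary}\label{cor:calc}
Let $0<\eta\le1$, and let $g$ be holomorphic with $|g|\le g_0$ on the $\eta$-neighborhood of $\Sigma$. Then for every unitary tuple $U$,
\begin{equation}\label{eq:calc1}
\|g(A(U))\|\le C\eta^{-kn-1}g_0.
\end{equation}
If $P$ is another unitary tuple, $\|P_eV-VU_e\|\le\delta$ for all $e$, and $\hat V=I_k\otimes V$, then
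\begin{equation}\label{eq:calc2}
\|g(A(P))\hat V-\hat Vg(A(U))\|\le C\delta\eta^{-2kn-1}g_0.
\end{equation}
\end{corollary}
\begin{proof}
Take the closed squares of a grid of side $\eta/4$ that meet the closed $\eta/4$-neighborhood of $\Sigma$. Their union lies in the $\eta$-neighborhood. Its boundary has length at most $C/\eta$ and is at least $\eta/4$ away from $\Sigma$. Apply Cauchy's formula on this boundary together with \eqref{eq:res}. For \eqref{eq:calc2}, use the identity $R_P\hat V-\hat VR_U=R_P(A(P)\hat V-\hat VA(U))R_U$, where $R_U=(\lambda I-A(U))^{-1}$.
\end{proof}

\subsection{Discretization of the Sphere}
The following construction goes back to Lax \cite{Lax}. Approximation of measure-preserving maps by permutations also underlies \cite{LS}. We need the polynomial bound on the order.

\begin{lemma}\label{lem:sphere}
For $U\in\U_n$ and $0<\delta\le1$, there are $m\le C\delta^{-2n}$, a permutation tuple $P\in\U_m$, and an isometry $V:\mathbb C^n\to\mathbb C^m$ with $\|P_eV-VU_e\|\le\delta$ for all $e$.
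\end{lemma}
\begin{proof}
The unit sphere of $\mathbb C^n$ can be partitioned into $m$ cells $S_x$ of equal measure and diameter at most $\delta'=Cm^{-1/(2n-1)}$ \cite{Leopardi}. For $e\in\E_0$, the normalized measures of the sets $U_e^{-1}S_x\cap S_y$, multiplied by $m$, form a doubly stochastic matrix. By Birkhoff's theorem there is a permutation $\sigma_e$ such that $U_e^{-1}S_x$ meets $S_{\sigma_ex}$ for all $x$.

Pick $\zeta_x\in S_x$, and let $V_0$ have the rows $\sqrt{n/m}\,\zeta_x^*$. Then $\|P_eV_0-V_0U_e\|\le2\sqrt n\,\delta'$, and the norm for $\bar e$ is the same. The mean of $n\zeta\zeta^*$ over the sphere is $I$, so $\|V_0^*V_0-I\|\le2n\delta'$. Take $V=V_0(V_0^*V_0)^{-1/2}$, with $m$ chosen so that $\delta'\le c\delta$.
\end{proof}

\subsection{Two Facts on Polynomials}
The first is a standard use of Markov's inequality, cf.\ \cite[Lemmas 4.1, 4.2]{CGTV}.

\begin{lemma}\label{lem:markov}
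Let $p$ be a complex polynomial of degree at most $\ell\ge1$, and let $M_0=4\ell^2$. If $|p(1/M)|\le\theta$ for all integers $M_0\le M\le M_0^2$, then $|p''(0)|\le M_0^4\theta/2$.
\end{lemma}
\begin{proof}
In the supremum norm on $[0,1/M_0]$, Markov's inequality reads $\|p'\|\le2\ell^2M_0\|p\|=M_0^2\|p\|/2$. Each point of this interval is within $M_0^{-2}$ of one of the points $1/M$. So $\|p\|\le\theta+\|p\|/2$, that is, $\|p\|\le2\theta$. Now apply Markov's inequality twice.
\end{proof}

\begin{lemma}[{\cite[Ch.~2]{BCR}}]\label{lem:semi}
Sets and functions defined from semialgebraic sets by first-order formulas are semialgebraic. A positive semialgebraic function $\psi$ on $(0,r_0)$ satisfies $\psi(r)\ge r^a$ for some $a>0$ and all small $r$.
\end{lemma}

\section{Main Results}
We first show that traces on discrete tuples control derivatives in continuous directions. Then we locate the spectra of the lifts and derive the conditions for stability and consensus.

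A \emph{trace polynomial} of degree at most $q\ge1$ is a function on unitary tuples of all orders of the form
\[
F(U)=\sum_wc_w\tr(U_{w_1}\cdots U_{w_l}),
\]
where $w$ runs over the words of length $l\le q$ in the alphabet $\E$. A \emph{direction} is a family $Y=(Y_e)_{e\in\E_0}$ of skew-Hermitian matrices with $\|Y_e\|\le\pi$. We write $\partial_Y$ for the derivative at $t=0$ along the curve of unitary tuples given by $\exp(tY_e)U_e$, $e\in\E_0$. A unitary tuple is \emph{$q$-monomial} if it is obtained from a permutation tuple by replacing the ones with $(q+2)$th roots of unity.

\begin{lemma}\label{lem:key}
Let $F$ be a trace polynomial of degree at most $q$. Suppose that $|F(W)|\le\theta N$ for every $q$-monomial $W\in\U_N$ with $N\le(14q^2)^4m$. Then
\[
|\partial_YF(P)|\le Cm^3q^{16}\theta
\]
for every permutation tuple $P\in\U_m$ and every direction $Y$.
\end{lemma}
\begin{proof}
We may assume that all words are cyclically reduced: no letter $e$ is followed, cyclically, by $\bar e$. Let $E_{ab}$ be a matrix unit, and put
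\begin{multline}\label{eq:Gamma}
\Gamma_f(a,b)=\sum_wc_w\sum_{i:\,w_i=f}\tr\big(P_{w_1}\cdots P_{w_{i-1}}\\
\times E_{ab}\,P_{w_{i+1}}\cdots P_{w_l}\big).
\end{multline}
Then $\partial_YF(P)=\sum_{f\in\E}\sum_{a,b}(\partial_YP_f)_{ab}\Gamma_f(a,b)$. It therefore suffices to prove $|\Gamma_f(a,b)|\le Cmq^{16}\theta$. Fix $f,a,b$. Since \eqref{eq:Gamma} does not depend on the choice of $\E_0$, we may assume $f\in\E_0$.

\emph{Step 1: a random tuple.} Let $M>q$. Call the subsets $\{x\}\times(1:M)$ of $(1:m)\times(1:M)$ \emph{fibers}. For $e\in\E_0$ put $\varphi_e(x,i)=(\sigma_ex,i)$. Then modify $\varphi_f$ by exchanging the images of $(a,1)$ and $(\sigma_f^{-1}b,1)$, if these points differ. In either case $\varphi_f(a,1)=(b,1)$.

Call an arrow $u\mapsto\varphi_eu$ a \emph{wire} with label $e$. The wire with label $f$ from $(a,1)$ to $(b,1)$ is \emph{marked}. This wire and the other exchanged wire, if there is one, are \emph{special}. Divide the wires into classes as follows. Each special wire is a class by itself. The other wires with label $e$ that start in fiber $x$ form one class. Such a class has $M$ or $M-1$ members, all ending in fiber $\sigma_ex$.

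Let $\rho_e,\rho'_e$, $e\in\E_0$, be independent uniformly random permutations that preserve each fiber. Form the graph with the labeled edges $u\to\rho'_e\varphi_e\rho_eu$. Such an edge \emph{uses} the wire with label $e$ that starts at $\rho_eu$. For $|z|=1$, take the permutation matrices of this graph and put $z$ in place of the entry of the edge that uses the marked wire. Together with their inverses they form a tuple $W(z)\in\U_{mM}$.

The trace of a word $w$ at $W(z)$ is the sum of $z^\kappa$ over the closed walks that read $w$, where $\kappa$ is the signed number of passages through the marked wire. Let $\Phi_M$ be the coefficient of $z^1$ in $\mathbb E F(W(z))$. As $|\kappa|\le q$, it equals the average of $z^{-1}\mathbb EF(W(z))$ over the $(q+2)$th roots of unity. Hence
\begin{equation}\label{eq:Phi}
|\Phi_M|\le\theta mM\qquad\text{for }q<M\le(14q^2)^4.
\end{equation}

\emph{Step 2: counting walks.} We adapt the counting of \cite{Nica,LP}. The empty word does not contribute to $\Phi_M$. For a closed walk reading a nonempty word $w$, record which visited points coincide, their fibers, and the classes of the wires used. Call this record the \emph{pattern} of the walk. It determines the connected labeled graph $H$ traversed by the walk. In $H$, edges with the same label have distinct tails and distinct heads, and a special class is used by at most one edge. The list of patterns with these properties is finite and does not depend on $M$.

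Let $H$ have $\mathsf v$ vertices and $\mathsf e\le q$ edges, of which $\mathsf s\le2$ use special wires. Let $\mathsf v_x$ count its vertices in fiber $x$. Let $\mathsf e_\chi$ count its edges of class $\chi$, and let $M_\chi$ be the size of this class. Let $\mathsf o_{e,x}$ and $\mathsf i_{e,x}$ count its edges with label $e$ that start, respectively end, in fiber $x$. The expected number of walks with this pattern is
\begin{equation}\label{eq:count}
\frac{\prod_x(M)_{\mathsf v_x}\ \prod_\chi(M_\chi)_{\mathsf e_\chi}}
{\prod_{e,x}(M)_{\mathsf o_{e,x}}(M)_{\mathsf i_{e,x}}}.
\end{equation}
The numerator counts the placements of the vertices and the choices of distinct wires. The reciprocal of the denominator is the probability that the $\rho_e$ and $\rho'_e$ attach the chosen wires to the chosen vertices.

Put $y=1/M$. Then \eqref{eq:count} is $y^{\mathsf e-\mathsf v+\mathsf s}$ times a ratio of products of factors $1-iy$ with $0\le i\le q$. There are at most $\mathsf v+\mathsf e$ factors in the numerator and $2\mathsf e$ in the denominator. Summing over the words, with coefficients $c_w$, and over the patterns with $\kappa=1$, we get $\Phi_M=\Phi(1/M)$ for a rational function $\Phi$. Moreover,
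\[
p(y)=y\,\Phi(y)\prod_{i=1}^q(1-iy)^{2q}
\]
is a polynomial of degree at most $2q^2+2q+3\le7q^2$.

\emph{Step 3: the leading term.} As $w$ is cyclically reduced, the walk never backtracks. So all degrees in $H$ are at least two, a loop counting twice. Thus $\mathsf e\ge\mathsf v$, with equality only if $H$ is a cycle. Also $\kappa=1$ forces $\mathsf s\ge1$. Therefore $\mathsf e-\mathsf v+\mathsf s\ge1$.

In the case of equality, $H$ is a cycle whose only special edge uses the marked wire. The walk runs around $H$ in one direction. Since $\kappa=1$, it does so once and passes this edge forward. Such a pattern amounts to a position $i$ with $w_i=f$ and a closed sequence of fibers that goes from $a$ to $b$ at step $i$ and follows the permutations $\sigma_e$ at all other steps. Conversely, each such choice gives exactly one pattern with distinct vertices, because $w$ is cyclically reduced. These choices are what the traces in \eqref{eq:Gamma} count. Each of them contributes $y+O(y^2)$, so
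\[
p(y)=\Gamma_f(a,b)\,y^2+O(y^3).
\]

By \eqref{eq:Phi}, $|p(1/M)|\le\theta m$ for $q<M\le(14q^2)^4$. Lemma~\ref{lem:markov} with $\ell=7q^2$ and $M_0=(14q^2)^2$ gives the required bound.
\end{proof}

\begin{lemma}\label{lem:near}
There are $\eps_0,b>0$, depending only on the motif and its matrices, with the following property. If $\eps=\dist(\mu,\Sigma)\in(0,\eps_0]$ and $N\ge\eps^{-b}$, then $\dist(\mu,\Sigma_N)<2\eps$.
\end{lemma}
\begin{proof}
Suppose that $\dist(\mu,\Sigma_N)\ge2\eps$. Throughout, $\eps$ is small, so constant factors are absorbed into powers of $1/\eps$. The exponent $b$ is chosen in the last step.

\emph{Step 1: a trace with a large derivative.} Take $U^0\in\U_n$ such that $A(U^0)$ has an eigenvalue at distance $\eps$ from $\mu$. For its eigenvalues $\lambda_1,\ldots,\lambda_{kn}$, put $z_i=\eps/(\lambda_i-\mu)$, so that $\max_i|z_i|=1$. By the pigeonhole principle there is $T=r\lceil1/\eps\rceil$ with $r\in1:6^{kn}$ and $|\arg z_i^T|\le\pi/3$ for all $i$. Thus $1/\eps\le T\le C/\eps$. Define
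\[
h(\lambda)=\Big(\frac{\eps}{\lambda-\mu}\Big)^T,\qquad\tau(U)=\tr h(A(U)).
\]
By Lemma~\ref{lem:test}, $\tau$ is defined on all unitary tuples. We have $|\tau(U^0)|\ge1/2$, whereas
\begin{equation}\label{eq:small}
|h|\le2^{-T}\quad\text{on }\Sigma_N.
\end{equation}
In particular, $|\tau|\le kn2^{-T}$ at the tuple of $n\times n$ identity matrices. Write $U^0_e=\exp Y_e$ for a direction $Y$. Some tuple $U$ on the path $\exp(tY_e)$, $0\le t\le1$, then satisfies $|\partial_Y\tau(U)|\ge1/3$.

\emph{Step 2: passing to permutations.} We have
\begin{gather*}
\partial_Y\tau(U)=\tr\big[h'(A(U))\,\partial_YA(U)\big],\\
\partial_YA(U)=\sum_{e\in\E_0}\big(A_e\otimes Y_eU_e-A_{\bar e}\otimes U_{\bar e}Y_e\big).
\end{gather*}
Take $P\in\U_m$ and $V$ from Lemma~\ref{lem:sphere}, and let $Z$ be the direction $Z_e=VY_eV^*$. Note that $V^*P_e-U_eV^*$ is the adjoint of $P_{\bar e}V-VU_{\bar e}$. Hence $\partial_ZA(P)-\hat V\partial_YA(U)\hat V^*$ has norm at most $C\delta$. Its rank is at most $C$, whatever $m$ is. It follows that
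\begin{multline*}
|\partial_Z\tau(P)-\partial_Y\tau(U)|\le C\delta\|h'(A(P))\|\\
+C\|\hat V^*h'(A(P))\hat V-h'(A(U))\|.
\end{multline*}
On the $\eta$-neighborhood of $\Sigma$ with $\eta=\eps/T$, we have $|h'|\le8T/\eps$. By Corollary~\ref{cor:calc}, the right-hand side is at most $\delta\eps^{-C}$. Taking for $\delta$ a suitable fixed power of $\eps$, we obtain
\begin{equation}\label{eq:large}
|\partial_Z\tau(P)|\ge1/4,\qquad m\le\eps^{-C}.
\end{equation}

\emph{Step 3: passing to a trace polynomial.} For a unitary tuple $W$ of any order $N'$, put $B=A(W)-\mu I$. Then $\|B\|\le\beta$ for a constant $\beta\ge1$, and $\|B^{-1}\|\le\eps^{-a}$ with $a=kn+1$ by \eqref{eq:res}. Set
\begin{gather*}
G=I-\beta^{-2}B^*B,\qquad L=\lceil\eps^{-2a-3}\rceil+1,\\
R=\beta^{-2}\sum_{i=0}^{L-1}G^iB^*=(I-G^L)B^{-1}.
\end{gather*}
Since $W_e^*=W_{\bar e}$, the function $F(W)=\tr[(\eps R)^T]$ is a trace polynomial of degree at most $q=2LT\le\eps^{-C}$.

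We have $\|G\|\le1-\beta^{-2}\eps^{2a}$. So $G^L$ and its derivative in any direction have norms at most $CL\exp(-\beta^{-2}\eps^{-3})\le\exp(-\eps^{-2})$. The matrices $R$, $B^{-1}$, and their derivatives have norms at most $\eps^{-C}$. Replace the $T$ factors $R$ by $B^{-1}$ one at a time. This bounds both $|F(W)-\tau(W)|$ and the derivative of $F-\tau$ at $W$ in any direction by
\begin{equation}\label{eq:approx}
kN'T^2\eps^{-CT}\exp(-\eps^{-2})\le2^{-T}N'.
\end{equation}
The last inequality holds because $T\le C/\eps$. Together with \eqref{eq:large}, this gives $|\partial_ZF(P)|\ge1/8$.

\emph{Step 4: the contradiction.} Let $W\in\U_{N'}$ be $q$-monomial, with entries $\omega^{s(e,u)}$ at the positions $(u,\tilde\sigma_eu)$, where $\omega$ is a primitive $(q+2)$th root of unity. The permutations
\[
(u,i)\mapsto(\tilde\sigma_eu,\ i+s(e,u)\bmod(q+2))
\]
define a lift of order $(q+2)N'$. On vectors of the form $\xi_u\omega^i$, its permutation matrices act as the $W_e$. So the spectrum of $A(W)$ lies in $\Sigma_{(q+2)N'}$.

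Choose $b$ so that $\eps^{-b}\ge(q+2)(14q^2)^4m$. By \eqref{eq:small} and \eqref{eq:approx}, the hypothesis of Lemma~\ref{lem:key} holds with $\theta=(k+1)2^{-T}$. Therefore
\[
1/8\le Cm^3q^{16}2^{-T}\le\eps^{-C}2^{-1/\eps},
\]
which is false for small $\eps$.
\end{proof}

\begin{theorem}\label{th:main}
For every motif and all matrices $A_v$, $A_e$, there are $C,c>0$ such that, for every $N$,
\[
\Sigma_N\subseteq\Sigma\qquad\text{and}\qquad\max_{\lambda\in\partial\Sigma}\dist(\lambda,\Sigma_N)\le CN^{-c}.
\]
\end{theorem}
\begin{proof}
The inclusion is part of Lemma~\ref{lem:test}. For $r>0$ put
\[
\psi(r)=\min_{\lambda\in\partial\Sigma}\ \max_{|\mu-\lambda|\le r}\dist(\mu,\Sigma).
\]
The inner maximum is positive and continuous on the compact set $\partial\Sigma$, so $\psi(r)>0$. By Lemma~\ref{lem:semi}, $\psi(r)\ge r^a$ for some $a$ and all small $r$. Thus within distance $r$ of any $\lambda\in\partial\Sigma$ there is a point $\mu$ with $r^a\le\dist(\mu,\Sigma)\le r$. By Lemma~\ref{lem:near}, $\dist(\lambda,\Sigma_N)\le3r$ when $N\ge r^{-ab}$. Take $r=N^{-1/(ab)}$, and enlarge $C$ to cover small $N$.
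\end{proof}

\begin{remark}\label{rem:holes}
Let $\Sigma_\infty$ be the closure of $\bigcup_N\Sigma_N$. A component of its complement does not meet $\partial\Sigma$, so it is either contained in $\Sigma$ or disjoint from it. Hence $\Sigma$ is $\Sigma_\infty$ with possibly some holes filled in. We do not know whether the two sets can differ. The results below do not depend on this.
\end{remark}

\begin{theorem}\label{th:stab}
Let $\alpha=\max_{\lambda\in\Sigma}\re\lambda$. Then
\[
\alpha-CN^{-c}\le\max_{\lambda\in\Sigma_N}\re\lambda\le\alpha,
\]
and $\|e^{tA(P)}\|\le C(1+t)^{kn+1}e^{\alpha t}$ for every lift and all $t\ge0$. Moreover, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $\alpha_0>0$, all eigenvalues of all lifts satisfy $\re\lambda\le-\alpha_0$.
\item[(b)] For some $C,c>0$, we have $\|e^{tA(P)}\|\le Ce^{-ct}$ for all lifts and all $t\ge0$.
\item[(c)] The matrix of the lift of order one is Hurwitz, and the LMI \eqref{eq:lmi} is feasible at every $\lambda\in j\mathbb R$.
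\end{enumerate}
\end{theorem}
\begin{proof}
A rightmost point of $\Sigma$ lies on $\partial\Sigma$, so the first claim follows from Theorem~\ref{th:main}. The second is \eqref{eq:calc1} with $g(\lambda)=e^{t\lambda}$ and $\eta=1/(1+t)$. Hence (a) and (b) are both equivalent to $\alpha<0$.

By Lemma~\ref{lem:test}, $\alpha<0$ implies (c). Under (c), no matrix $A(U)$ with $U\in\U_n$ has an eigenvalue on $j\mathbb R$, and $A(U)$ is Hurwitz at the identity tuple. As $\U_n$ is connected and compact, $\alpha<0$.
\end{proof}

Thus a margin for the eigenvalues of all lifts already excludes transients that grow with the number of agents. We now return to the question of \cite{PC}.

\begin{theorem}\label{th:cons}
Let the weighted motif be strongly connected, let $\Sigma$ be the set associated with its Laplacian, and put
\[
\gamma_*=\sup_{\lambda\in\Sigma\setminus\{0\}}\frac{|\im\lambda|}{\sqrt{\re\lambda}}.
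\]
Then $\gamma_*$ is finite, and the following hold for $\gamma>0$.
\begin{enumerate}
\item[(a)] If $\gamma>\gamma_*$, then \eqref{eq:second} reaches consensus on every connected lift.
\item[(b)] If $\gamma<\gamma_*$, then the disagreement in \eqref{eq:second} grows exponentially, for some initial state, on a connected lift of order at most $C(\gamma_*-\gamma)^{-C}$.
\item[(c)] We have $\gamma\ge\gamma_*$ if and only if the LMI \eqref{eq:lmi} is feasible at every $\lambda\in D_\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Delta=\max_v\sum_{e^-=v}w_e$. The eigenvalue equation for $\mathcal L(U)$ at a block of largest norm gives $|\lambda-\Delta|\le\Delta$ on $\Sigma$. So $\re\lambda>0$ on $\Sigma\setminus\{0\}$, and $\gamma_*^2\le2\Delta$. The inequality $\gamma\ge\gamma_*$ means that $\Sigma\cap D_\gamma=\emptyset$, and (c) follows from Lemma~\ref{lem:test}.

Every arc of positive weight in the motif lies on a directed cycle. Following this cycle repeatedly in a lift leads back to the starting vertex, since a permutation has finite order. Hence a connected lift is strongly connected. Now (a) follows from Lemmas~\ref{lem:region} and~\ref{lem:test}.

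Let $\gamma=\gamma_*-r$ with $0<r<\gamma_*$. The set $D_\gamma$ is open, connected, and unbounded, and it meets $\Sigma$. So it meets $\partial\Sigma$, and
\[
\psi(r)=\max_{\lambda\in\partial\Sigma}\dist(\lambda,\mathbb C\setminus D_{\gamma_*-r})>0.
\]
By Lemma~\ref{lem:semi}, $\psi(r)\ge r^a$ for small $r$. Since $\psi$ is nondecreasing, $\psi(r)\ge cr^a$ for all $r<\gamma_*$. By Theorem~\ref{th:main}, a lift of order at most $Cr^{-C}$ has an eigenvalue in $D_\gamma$. So does one of its connected components, which is again a lift. Lemma~\ref{lem:region} gives (b).
\end{proof}

\begin{remark}
Theorem~\ref{th:main} also gives a counterpart of \cite{LS} for the spectral radius. Let $a(U)$ be any polynomial in the $U_e$ with square matrix coefficients. Padding its words with identity letters to a common length $l$, we can write it as a product of $l$ rectangular polynomials of degree at most one. The block cyclic matrix formed from these factors is $A(U)$ for a one-vertex motif. The $l$th power of its spectral radius is the spectral radius of $a(U)$. Hence the supremum of the spectral radius of $a(U)$ is the same over permutation tuples as over all unitary tuples.
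\end{remark}

\section{Examples}
Both examples are computed in closed form.

\emph{The ring of \cite{PC}.} Take two vertices joined by a two-way link and a one-way link, with unit weights. After a change of basis,
\[
\mathcal L(U)=\begin{bmatrix}2I&-I-W\\-I&I\end{bmatrix}
\]
with a single unitary matrix $W$. Diagonalizing $W$ gives $\Sigma=\{\lambda:|\lambda^2-3\lambda+1|=1\}$, the Cassini ovals. At $\lambda=\omega^2+j\gamma\omega$, the quantity $|\lambda^2-3\lambda+1|^2-1$ equals
\[
\omega^2\big[\omega^2\big((\omega^2+\gamma^2-3)^2+2\big)+7\gamma^2-6\big].
\]
It vanishes for some real $\omega\ne0$ exactly when $\gamma^2<6/7$. Thus $\gamma_*=\sqrt{6/7}$.

\emph{A motif for which Fourier analysis is not enough.} For Hermitian scalar weights, unitary tuples add no spectrum to that obtained from scalar phases \cite{Abelian}. This fails for directed Laplacians. Take vertices $0,1,2$, and for $i=1,2$ add
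\begin{itemize}
\item a link with weight $2$ from $0$ to $i$ and weight $1$ back;
\item a one-way link from $i$ to $0$ with weight $1$;
\item a one-way loop at $i$ with weight $2$.
\end{itemize}
A change of basis makes the matrices on the two-way links equal to $I$. With $\nu=4-\lambda$, the eigenvalue equations become
\[
\nu\xi_0=2\xi_1+2\xi_2,\qquad\nu\xi_i=\xi_0+U_i\xi_0+2W_i\xi_i,
\]
where $U_i$ and $W_i$ are unitary. In periodic rings and lattices built from this motif (its abelian lifts), these four matrices commute. The eigenvalues of such lifts lie in the compact set $\Sigma^{\rm ab}$ obtained from scalar $U_i$, $W_i$.

Consider a nonzero solution with $\nu=1+jy$, $y\ge\sqrt5$. As $|\nu|>2$, we have $\xi_0\ne0$, and we normalize $\|\xi_0\|=1$. Put $\zeta_i=\nu\xi_i$, $r_i=\|\xi_i\|$, and $s_i=\re(\xi_0^*\zeta_i)$. Squaring $\|\zeta_i-\xi_0\|\le1+2r_i$ gives
\[
2s_i\ge(y^2-3)r_i^2-4r_i\ge2r_i^2-4r_i\ge-2.
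\]
On the other hand, $\zeta_1+\zeta_2=\nu^2\xi_0/2$, so $s_1+s_2=(1-y^2)/2\le-2$. This forces $y=\sqrt5$, $r_i=1$, and $s_i=-1$.

In the scalar case with $\xi_0=1$, we get $\zeta_i=-1\pm j\sqrt5$. No two such numbers add up to $\nu^2/2=-2+j\sqrt5$. In dimension two there is a solution:
\[
\xi_0=(1,0)^\top,\qquad\zeta_{1,2}=\big(-1+j\sqrt5/2,\ \pm\sqrt{15}/2\big)^\top.
\]
Indeed, $\xi_0$, $\xi_i=\zeta_i/\nu$, and $u_i=(\zeta_i-\xi_0)/3$ are unit vectors, so we can choose $U_i\xi_0=W_i\xi_i=u_i$.

Hence $\lambda_0=3-j\sqrt5$ lies in $\Sigma$ but not in $\Sigma^{\rm ab}$, and the open vertical ray below it misses $\Sigma$. By Theorem~\ref{th:main}, Laplacian eigenvalues of finite lifts come arbitrarily close to $\lambda_0$. Those of all abelian lifts stay a positive distance away.

\section{Conclusions}
For the family of all lifts of a finite motif with linear time-invariant dynamics, we have shown the following.
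\begin{itemize}
\item The eigenvalues of lifts approach the whole boundary of the set $\Sigma$ at a polynomial rate. This set takes the place of the Cassini ovals.
\item The local LMI test is exact for stability with a common margin, and such a margin implies size-independent bounds on the transients.
\item For a strongly connected motif, $\gamma_*$ is the exact damping threshold for second-order consensus.
\end{itemize}
We leave open the question in Remark~\ref{rem:holes}, the behavior at $\gamma=\gamma_*$ for a general motif, and the best exponent $c$. The exponent given by our proof is small.

\end{document}
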